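# Stochastic Online Conformal Prediction with More Than One Right Answer

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal predictors can be calibrated online from semi-bandit feedback, where the user reveals the correct label only if it appears in the prediction set. Ge, Bastani and Bastani (2025) showed how to do this with regret $O(\sqrt{T\log T})$ and *safely*: with high probability, no round has coverage below the target $\alpha$. Their model gives each query one correct label. We ask what happens when a query has several, and the user clicks on her favorite among those shown. We prove that the minimax regret of safe algorithms becomes
$$(1+o(1))\,\big(6\,\alpha(1-\alpha)\,\nu\,T^2\log T\big)^{1/3},$$
where $\nu$ bounds the mean number of times a user switches labels as the set shrinks. The exponent $2/3$ already appears when every user has two right answers and chooses between them by a fair coin. For boundedly many right answers, we also determine the value of relaxing safety. If $V$ rounds may undercover in expectation, the minimax regret is $\min\{T^{2/3},T/\sqrt V\}$ up to logarithmic factors.

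## 1. Introduction

Conformal prediction (Vovk et al., 2005) turns a scoring function $f$ into prediction sets
$$C_\tau(x)=\{y: f(x,y)>\tau\}.$$
The ideal threshold $\tau^*$ is the largest one whose set contains a correct label with probability at least $\alpha$. Ge et al. (2025) learn $\tau^*$ during deployment, from users who can identify the correct label only when it is shown to them. Their algorithm, SPS, raises the threshold from $-\infty$, stays below $\tau^*$ with probability $1-2/T$, and has regret $O(\sqrt{T\log T})$.

Their motivating application is document retrieval, where a question is often answered by several documents. (Their SQuAD experiment keeps one correct document per question.) A user is served if the set contains any of these documents. She will typically open just one, and it need not be the one the model scores highest. Can the threshold still be learned safely, and at what cost?

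With one right answer, a click tells us what would have happened at every higher threshold. With several, a click on a low-scoring label is ambiguous. If we removed that label, the user might switch to another, or she might be left with nothing. We can only tell these cases apart by removing the label, and safety limits how fast we may do so.

**Contributions.** We measure the ambiguity by a *substitution number* $\nu$, which is zero in the single-answer model, and prove four results.

1. A simple safe algorithm has regret $O\big((\nu T^2\log T)^{1/3}+\sqrt{T\log T}\big)$ without knowing $\nu$ (Theorem 3.1).
2. For every fixed $\nu>0$, we find the minimax regret of safe algorithms, including its leading constant (Theorem 3.2).
3. We find the trade-off between regret and the number of undercovering rounds, up to logarithmic factors (Theorem 3.3). With two right answers, any algorithm with regret $\tilde O(\sqrt T)$ must undercover on $\tilde\Omega(T)$ rounds of some instance.
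4. SPS itself can have regret $\Omega(T/\log T)$ with two right answers (Proposition 7.1).

Like SPS, our algorithms only compare scores, so they need no knowledge of the range or smoothness of the score distribution.

**Related work.** The closest work is Ge et al. (2025), from whom we take the protocol, the safety requirement and the undercoverage count. Yang et al. (2026) obtain long-run coverage under adversarial semi-bandit feedback, again with one correct label. Gollapudi et al. (2026) ask for at least one success in the set, and observe only success and cost. They obtain long-run coverage and, by discretizing the threshold, $\tilde O(T^{2/3})$ regret for a Lipschitz cost. Our exponent has a different cause, since it disappears when safety is dropped. Gui et al. (2026) and Liu (2026) study the cost of constraining the realized number of errors, whereas safety constrains the coverage probability of each round.

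Covering at least one acceptable label was studied in the batch setting by Fisch et al. (2021). Yu et al. (2026) let the calibrator choose which candidates to verify. In our setting the user makes that choice, following the ranked-list model of substitution used in inventory theory (Mahajan and van Ryzin, 2001).

Advancing by an amount proportional to a certified safety margin is a standard idea in safe exploration (Sui et al., 2015; Wang et al., 2021; Losalka and Scarlett, 2022). Restrictions on escalation are also known to change regret exponents (Chen, 2021). These works assume regularity in a given metric, while here the clicks supply the metric. Our proofs borrow triangular weights from sharp Lipschitz estimation and testing (Korostelev, 1993; Dümbgen and Spokoiny, 2001). They also use the observation that only the first unsafe threshold needs error control (Bates et al., 2021), the change of measure of Lai and Robbins (1985), and noisy binary search (Karp and Kleinberg, 2007). We know of no earlier regret bounds for the problem studied here.

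## 2. Problem Formulation

Fix $\alpha\in(0,1)$ and a horizon $T\ge3$, and write $\sigma^2=\alpha(1-\alpha)$ and $L=\log T$. An *instance* consists of a known scoring function $f$ and an unknown distribution $D$ over users. A user is an input $x$ together with a finite nonempty list of acceptable labels, in her order of preference.

On round $t$, the learner chooses $\tau_t\in[-\infty,\infty)$ using past observations and private randomness. An independent user is drawn from $D$, and the learner sees $x_t$ and shows $C_{\tau_t}(x_t)$. The user *clicks* on the first label of her list that is shown. If there is none, the learner observes a miss.

Call an entry of the list a *record* if its score exceeds the scores of all earlier entries, and let $A$ be the set of record scores. At threshold $\tau$, the clicked score is the smallest element of $A$ above $\tau$. As $\tau$ rises, the user switches labels $|A|-1$ times before she has none left. We define the substitution number and the mean measure of records by
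$$\nu(D)=\mathbb E|A|-1,\qquad \mu(B)=\mathbb E|A\cap B|.$$

If every user likes her highest-scoring acceptable label best, then $\nu(D)=0$. If lists have length at most $m$, then $\nu(D)\le m-1$. If their order is also uniformly random, then $\nu(D)\le\log m$, because entry $i$ is a record with probability at most $1/i$.

**Assumption 2.1.** The measure $\mu$ is finite and has no atoms.

All instances are required to satisfy this assumption. The *coverage* and *slack* of a threshold are
$$S(\tau)=\mathbb P[\max A>\tau],\qquad \Delta(\tau)=S(\tau)-\alpha .$$
Both are continuous and nonincreasing, so $\tau^*=\max\{\tau:\Delta(\tau)\ge0\}$ has slack zero. The regret and the undercoverage count are
$$R_T=\mathbb E\sum_{t=1}^T|\Delta(\tau_t)|,\qquad U_T=\sum_{t=1}^T\mathbf 1\{\tau_t>\tau^*\}.$$
Ge et al. allow any loss that is a Lipschitz function of coverage. Its regret is at most $R_T$ times the Lipschitz constant, and the loss in their experiments is within constant factors of $|\Delta|$.

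An algorithm is **safe** if $\mathbb P[U_T>0]\le 2/T$ on every instance.

## 3. Algorithms

For $u<v$, define the *click mass*
$$\pi(u,v)=\mathbb P\big[A\cap(u,v]\ne\emptyset\big].$$
This is the probability, at threshold $u$, of a click with score in $(u,v]$. It can be estimated without leaving $u$, and it bounds the coverage lost by moving to $v$.

At slack $\Delta$, about $L/\Delta^2$ rounds therefore justify a step of click mass about $\Delta$. The step may use up no slack, because the affected users may all switch labels. Such steps have total mass at most about $\nu$, so they take about $\nu L/\Delta^3$ rounds. Setting this equal to $T$ suggests regret $(\nu T^2L)^{1/3}$.

Old clicks do not reveal the switches that have occurred since. Our first algorithm therefore discards its data after every step.

> **Algorithm 1 (Restart).** Set $z=-\infty$ and $\epsilon=1$. Repeat:
>
> 1. Play $z$ for $\lceil2L/\epsilon^2\rceil$ rounds. Let $\hat F(v)$ be the fraction of these rounds with a click of score above $v$.
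> 2. If $\hat F(z)\ge\alpha+4\epsilon$, set $z\leftarrow\min\{v:\hat F(v)<\alpha+\epsilon\}$. Otherwise, halve $\epsilon$.

To get the optimal constant, we take shorter steps and pool the evidence from the last $J$ of them. Set
$$\eta=T^{-1/3},\quad \gamma=L^{-1/4},\quad r=\lceil\sqrt T\rceil,\quad Q_J=\sum_{j=1}^Jj^2,$$
$$n_J=\left\lceil\frac{2\sigma^2(1+4\gamma)L}{\eta^2Q_J}\right\rceil,\qquad M_J=n_J\eta Q_J .$$
The algorithm climbs a ladder of thresholds $z_0\le z_1\le\cdots$. Given click indicators $X_{i,l}$ collected at rung $i$, it computes
$$Z_{i,J}=\sum_{j=1}^J j\sum_{l=1}^{n_J}\big(\alpha+(J+1)\eta-X_{i-J+j,\,l}\big).$$
This statistic is large when coverage has been falling over the last $J$ rungs.

> **Algorithm 2 (Ladder).** Run Algorithm 1 for $T_0=\lfloor T/L\rfloor$ rounds, and let $z_0$ be the last threshold played. Set $J=\lceil L\rceil$. At rung $i=0,1,\dots$:
>
> 1. *Pilot.* Play $z_i$ for $r$ rounds. Let $z_{i+1}$ be the $\lceil(1-\gamma)\eta r\rceil$-th smallest clicked score, or $z_i$ if there are too few clicks.
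> 2. *Test.* Play $z_i$ for $n_J$ rounds, recording $X_{i,1},\dots,X_{i,n_J}$. If rungs $i-J+1,\dots,i$ all exist and used the current $J$, and $Z_{i,J}\le\gamma M_J$, go to rung $i+1$.
> 3. *Audit.* Otherwise, play $z_i$ for $\lceil2L/\eta^2\rceil$ more rounds, and let $\hat\Delta_i$ be their click frequency minus $\alpha$. Set $J\leftarrow\min\{J,\lfloor\hat\Delta_i/\eta\rfloor-2\}$. If $J\ge1$, go to rung $i+1$. If not, play $z_i$ until the end.

When some undercoverage is allowed, we can instead bisect, using clicked scores as pivots. For lists of length at most $m$ and a budget of $V$ undercovering rounds, set
$$k=\lceil4m\log(mT^3)\rceil,\quad \epsilon=\sqrt{6kL/V},\quad \beta=\alpha+3\epsilon,\quad e_n=\sqrt{2L/n}.$$

> **Algorithm 3 (Search).** If $\beta\ge1$, always play $-\infty$. Otherwise, set $(a,b)=(-\infty,\infty)$.
>
> 1. Play $a$ until a click has a score $w<b$.
> 2. Play $w$ repeatedly, and let $\hat p_n$ be the click frequency after $n$ plays. If $\hat p_n>\beta+2e_n$, set $a\leftarrow w$ and return to step 1. If $\hat p_n<\beta-2e_n$, set $b\leftarrow w$ and return to step 1. If neither holds and $e_n\le\epsilon$, play $w$ until the end.

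All three algorithms stop after round $T$. They satisfy the following guarantees.

**Theorem 3.1.** *Algorithm 1 is safe, and on every instance*
$$R_T\le22\big(\nu(D)\,T^2L\big)^{1/3}+98\sqrt{TL}+1 .$$

**Theorem 3.2.** *Fix $\alpha$ and $\nu>0$. As $T\to\infty$,*
$$\inf_{\text{safe algorithms}}\ \sup_{\nu(D)\le\nu}R_T=(1+o(1))\big(6\sigma^2\nu T^2L\big)^{1/3}.$$
*Algorithm 2 attains this value without knowing $\nu$. The lower bound holds even if safety is required only on instances with $\nu(D)\le\nu$.*

**Theorem 3.3.** *Fix $\alpha$ and $m\ge2$. Let $R^*(T,V)$ be the minimax regret over instances with lists of length at most $m$, among algorithms with $\mathbb E[U_T]\le V$ on all such instances. There are $c,C>0$, depending only on $\alpha$ and $m$, such that for $2\le V\le T/18$,*
$$c\min\Big\{T^{2/3},\frac T{\sqrt V}\Big\}\le R^*(T,V)\le C\min\Big\{T^{2/3}L^{1/3},\frac{TL}{\sqrt V}\Big\}.$$
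*The lower bound holds even if the label set is finite and every list consists of two labels in uniformly random order.*

## 4. Proof of Theorem 3.1

We use the following standard inequalities throughout.

- **DKW (Massart, 1990).** The empirical CDF of $n$ i.i.d. variables has uniform error above $\epsilon$ with probability at most $2e^{-2n\epsilon^2}$.
- **Azuma–Hoeffding.** A sum of $n$ adapted indicators exceeds the sum of their conditional means by at least $y$ with probability at most $e^{-2y^2/n}$.
- **Bernstein.** A sum of independent centered variables, bounded in absolute value by $b$ and with total variance at most $v$, is at least $y$ with probability at most $\exp(-y^2/(2v+2by/3))$.

We begin by relating click mass to coverage and to the substitution number.

**Lemma 4.1.** *For $u<v$,*
$$S(u)-S(v)\le\pi(u,v)\le\mu(u,v]\le\nu(D)+S(u)-S(v).$$
*The function $\pi(u,\cdot)$ rises continuously from $0$ to $S(u)$. At threshold $u$, a click with score above $v$ has probability $S(u)-\pi(u,v)\le S(v)$.*

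*Proof.* Take expectations in
$$\mathbf 1\{u<\max A\le v\}\le\mathbf 1\{A\cap(u,v]\neq\emptyset\}\le|A\cap(u,v]|\le|A|-1+\mathbf 1\{u<\max A\le v\}.$$
Continuity follows from Assumption 2.1. The last claim holds because the clicked score is the smallest element of $A$ above $u$. ∎

The second lemma bounds the regret on every initial segment, which we also need for Algorithm 2.

**Lemma 4.2.** *With probability at least $1-2T^{-3}$, Algorithm 1 never exceeds $\tau^*$ and satisfies, for all $t\le T$,*
$$\sum_{s\le t}\Delta(\tau_s)\le22\big(\nu(D)\,t^2L\big)^{1/3}+98\sqrt{tL}.$$

*Proof.* Write $\nu=\nu(D)$. For a batch at threshold $z$, let $F(v)=S(z)-\pi(z,v)$ for $v\ge z$. By DKW and a union bound, with probability at least $1-2T^{-3}$ every completed batch has $\sup|\hat F-F|\le\epsilon$. Assume this event.

Suppose a batch moves the threshold from $z$ to $z'$. For $z\le v<z'$ we have $S(v)\ge F(v)\ge\alpha$, so $z'\le\tau^*$. Moreover, $\Delta(z)\ge3\epsilon$ and $F(z')\le\alpha+2\epsilon$. Hence
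$$\mu(z,z']\ge\pi(z,z')\ge\Delta(z)-2\epsilon\ge\Delta(z)/3. \tag{1}$$

Call the rounds that share a value of $\epsilon$ a *stage*. A batch that halves $\epsilon$ has $\Delta(z)\le5\epsilon$. Since thresholds never decrease, the slack is at most $10\epsilon$ throughout stage $\epsilon$.

By Lemma 4.1, the intervals crossed in this stage have total $\mu$-mass at most $\nu+10\epsilon$. The stage has at most one batch that does not move, and each batch has length at most $3L/\epsilon^2$. By (1), the stage costs at most
$$\frac{3L}{\epsilon^2}\big(3(\nu+10\epsilon)+10\epsilon\big)=\frac{9L\nu}{\epsilon^2}+\frac{120L}{\epsilon}.$$

Sum this over the stages with $\epsilon>\theta$, and charge $10\theta$ to every other round. This gives
$$\sum_{s\le t}\Delta(\tau_s)\le10\theta t+\frac{12L\nu}{\theta^2}+\frac{240L}\theta .$$
Now take $\theta=(L\nu/t)^{1/3}+5\sqrt{L/t}$. ∎

*Proof of Theorem 3.1.* Apply Lemma 4.2 with $t=T$. The exceptional event has probability at most $2T^{-3}\le2/T$ and adds at most $1$ to the regret. ∎

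## 5. Proof of Theorem 3.2

### 5.1. Upper bound

In Lemmas 5.1–5.3, $T$ is sufficiently large in terms of $\alpha$ alone.

Since users are i.i.d., we may draw them in advance, in separate independent streams for the pilot, test and audit of each rung. Then $z_0,\dots,z_T$ are defined whether or not they are reached, and they depend only on the initial run and the pilot streams. Conditionally on these, the $X_{i,l}$ are independent Bernoulli variables with means $S(z_i)$. Likewise, $Z_{i,J}$ and $\hat\Delta_i$ are defined whether or not the algorithm computes them.

Let $E_1$ be the event that the initial run satisfies the conclusion of Lemma 4.2 and that
$$(1-2\gamma)\eta\le\pi(z_i,z_{i+1})\le\eta\qquad\text{for all $i<T$ with } z_i\le\tau^*. \tag{2}$$
Let $E_2$ be the event that $|\hat\Delta_i-\Delta(z_i)|\le\eta$ for all $i<T$. We first check that both events are likely.

**Lemma 5.1.** $\mathbb P[E_1\cap E_2]\ge1-5T^{-3}$.

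*Proof.* If $z_i\le\tau^*$, then $S(z_i)\ge\alpha>\eta$. By Lemma 4.1, there are $v_-<v_+$ with $\pi(z_i,v_-)=(1-2\gamma)\eta$ and $\pi(z_i,v_+)=\eta$.

Condition (2) holds at $i$ if fewer than $(1-\gamma)\eta r$ pilot clicks fall in $(z_i,v_-]$ and at least that many fall in $(z_i,v_+]$. By Bernstein, each requirement fails with probability at most $\exp(-\gamma^2\eta r/3)$, which is $o(T^{-4})$. The initial run and $E_2$ each fail with probability at most $2T^{-3}$. A union bound finishes the proof. ∎

Next we bound the two error probabilities of the test.

**Lemma 5.2.** *Condition on an initial run and pilot streams satisfying $E_1$. Let $1\le J\le\lceil L\rceil$ and $J-1\le i<T$, with $z_i\le\tau^*$.*

*(a) If $z_{i+1}>\tau^*$, then $\mathbb P[Z_{i,J}\le\gamma M_J]\le e^{-(1+\gamma)L}$.*

*(b) If $\Delta(z_i)\ge(J+1)\eta$, then $\mathbb P[Z_{i,J}>\gamma M_J]\le e^{-\sqrt L}$.*

*Proof.* In case (a), Lemma 4.1 and (2) give $S(z_{i-J+j})\le\alpha+(J+1-j)\eta$ for $1\le j\le J$. In case (b), monotonicity gives $S(z_{i-J+j})\ge\alpha+(J+1)\eta$.

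The statistic is decreasing in each indicator, so in both cases the worst case is equality. Its mean is then $M_J$ in case (a) and $0$ in case (b). Its variance is at most $n_JQ_J(\sigma^2+2J\eta)$, and its centered summands are bounded by $J$.

By Bernstein, for $0<\theta\le1$ a deviation of $\theta M_J$ in a given direction has probability at most
$$\exp\Big(-\frac{\theta^2n_J\eta^2Q_J}{2\sigma^2+5J\eta}\Big)\le\exp\big(-\theta^2(1+4\gamma-o(\gamma))L\big),$$
because $J\eta=o(\gamma)$. For (a), take $\theta=1-\gamma$ and use $(1-\gamma)^2(1+4\gamma)=1+2\gamma+O(\gamma^2)$. For (b), take $\theta=\gamma$. ∎

Safety depends on just one rung, so we need no union bound along the ladder.

**Lemma 5.3.** *The event $E=E_1\cap E_2\cap\{U_T=0\}$ has probability at least $1-2/T$.*

*Proof.* Condition as in Lemma 5.2, and let $K$ be the largest $i<T$ with $z_i\le\tau^*$. If $K=T-1$, no unsafe rung can be played within the horizon.

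Otherwise $z_{K+1}>\tau^*$, so $\Delta(z_K)<\eta$ by (2) and Lemma 4.1. On $E_2$ we then have $\hat\Delta_K<2\eta$, so an audit at rung $K$ ends the climb. Undercoverage therefore requires $Z_{K,J}\le\gamma M_J$ for some $J\le\lceil L\rceil$. Since the conditioning fixes $K$, Lemma 5.2(a) applies, and
$$\mathbb P[\neg E]\le5T^{-3}+\lceil L\rceil e^{-L^{3/4}}/T\le2/T. \qquad∎$$

*Proof of the upper bound.* Lemma 5.3 gives safety and shows that $\neg E$ adds at most $2$ to the regret. We bound the regret on $E$. All estimates are uniform over $\nu(D)\le\nu$.

By Lemma 4.2, the initial run costs $o(T^{2/3})$. Its final slack is at most its average slack, so $\Delta(z_0)=O(L^{2/3}\eta)$. By (2) and Lemma 4.1, on $E_1$ we have $K(1-2\gamma)\eta\le\nu+\Delta(z_0)$. Hence
$$(K+1)\eta\le\nu+o(1). \tag{3}$$

From then on, the slack is at most $(J+4)\eta$ for the current value of $J$. This holds initially for large $T$, since $J\ge L$. When an audit lowers $J$, the new value satisfies $\hat\Delta_i<(J+3)\eta$, so the bound holds again. Between such audits, the slack cannot increase.

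It follows that the rounds after the climb ends cost at most $4\eta T=4T^{2/3}$. By (3), the pilots cost $O((K+1)rL\eta)=O(L\sqrt T)$.

Each audit costs $O(L^2/\eta)$, and audits are of three kinds.

- At most $\lceil L\rceil$ audits lower $J$.
- At most $\lceil L\rceil^2$ occur because fewer than $J$ rungs have used the current $J$.
- Every other audit follows a test with $Z_{i,J}>\gamma M_J$ and leaves $J$ unchanged. It therefore has $\Delta(z_i)\ge\hat\Delta_i-\eta\ge(J+1)\eta$. By Lemma 5.2(b), the conditional expected number of such pairs $(i,J)$ is at most $(K+1)\lceil L\rceil e^{-\sqrt L}$.

The expected cost of all audits is thus $O(L^4T^{1/3}+L^3e^{-\sqrt L}T^{2/3})=o(T^{2/3})$.

It remains to bound the test rounds. Let $J_t$ be the value of $J$ on such a round. Since $Q_J\ge J^3/3$, (3) gives
$$\eta^3\sum_tJ_t^3\le(K+1)\eta\cdot\max_{J\le\lceil L\rceil}\eta^2n_JJ^3\le(1+o(1))\,6\sigma^2\nu L .$$
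By Hölder's inequality, the test rounds cost at most
$$\sum_t(J_t+4)\eta\le T^{2/3}\Big(\eta^3\sum_tJ_t^3\Big)^{1/3}+4T^{2/3}\le(1+o(1))\big(6\sigma^2\nu T^2L\big)^{1/3}.$$
All other costs are $O(T^{2/3})$, which is of lower order. ∎

### 5.2. Lower bound

We construct an instance whose coverage is constant over a long interval. At each point of the interval, another instance gives the same feedback up to that point and then starts to lose coverage.

Fix $c\in(0,1)$, let $T$ be large, and set
$$h=c\,(6\sigma^2\nu L/T)^{1/3},\qquad a=\alpha+h,\qquad\lambda=\nu/a,\qquad b=\log(a/\alpha).$$
Labels are real numbers, the input is constant, and $f(x,y)=y$. Let $\xi$ be an independent uniform variable on $(0,1)$. Under $D_0$:

- with probability $1-a$, the list is $(-\xi)$;
- with probability $a$, the list consists of the points of a unit-rate Poisson process on $(0,\lambda)$ in increasing order, followed by $\lambda+\xi$.

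Then $\nu(D_0)=a\lambda=\nu$, and every threshold $\tau\le\lambda$ has slack at least $h$.

For $0<u<\lambda-b$, obtain $D_u$ by cutting each list just after its first entry above $u$, if it has one. These instances satisfy Assumption 2.1 and $\nu(D_u)\le\nu$.

**Lemma 5.4.** *At thresholds $\tau\le u$, the feedback has the same law under $D_0$ and $D_u$. For $u<\tau\le\lambda$, the click probabilities are $a$ and $ae^{-(\tau-u)}$ respectively, and given a click, the clicked label has the same law under both. In particular, $\tau^*=u+b$ under $D_u$.*

*Proof.* For $\tau\le u$, the cut does not change the first entry above $\tau$. For $u<\tau\le\lambda$, a user of the second kind clicks under $D_u$ exactly when the Poisson process has no point in $(u,\tau]$. This event has probability $e^{-(\tau-u)}$. It is independent of the first entry above $\tau$ in the uncut list, which is the label she clicks. ∎

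*Proof of the lower bound.* Consider an algorithm that is safe on every $D_u$. Let $\rho_u$ be the first round with $\tau_t>u+b$, or $T+1$ if there is none. Let $\Lambda_u$ be the log-likelihood ratio of $D_0$ to $D_u$ for the observations before round $\rho_u$.

Write $\operatorname{kl}$ for the relative entropy between Bernoulli laws. By Lemma 5.4, the conditional means under $D_0$ of the increments of $\Lambda_u$ sum to
$$\Gamma_u=\sum_{t<\rho_u}\mathbf 1\{u<\tau_t\le u+b\}\operatorname{kl}\big(a,ae^{-(\tau_t-u)}\big).$$
Let $\operatorname{avg}_u$ denote the uniform average over $u\in(0,\lambda-b)$. We have $b\sim h/\alpha$ and $\lambda\to\nu/\alpha$. Also, $\operatorname{kl}(a,ae^{-v})=(1+o(1))\alpha^2v^2/(2\sigma^2)$ uniformly for $0<v\le b$. Therefore, on every sample path,
$$\operatorname{avg}_u\Gamma_u\le\frac T{\lambda-b}\int_0^b\operatorname{kl}(a,ae^{-v})\,dv=(1+o(1))\frac{Th^3}{6\sigma^2\nu}=(c^3+o(1))L. \tag{4}$$
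By Markov's inequality, on every path at least a fraction $1-c-o(1)$ of the values of $u$ have $\Gamma_u\le c^2L$.

All Bernoulli parameters here lie in $[\alpha,a]$. The conditional second moment of each increment is therefore at most a constant times the squared difference of the parameters. By Pinsker's inequality, it is at most a constant times the conditional mean. Orthogonality of martingale increments and (4) give
$$\operatorname{avg}_u\mathbb E_0(\Lambda_u-\Gamma_u)^2=O(L). \tag{5}$$

The event $\{\rho_u\le T\}$ is determined by the private randomness and the observations before round $\rho_u$. By change of measure and safety on $D_u$,
$$\mathbb P_0[\rho_u\le T,\ \Lambda_u\le cL]\le T^c\,\mathbb P_u[\rho_u\le T]\le2T^{c-1}. \tag{6}$$

Let $B$ be the event that some $\tau_t$ exceeds $\lambda$. It implies $\rho_u\le T$ for every $u$. Combining (4)–(6) with Chebyshev's inequality,
$$\begin{aligned}(1-c-o(1))\,\mathbb P_0[B]&\le\operatorname{avg}_u\mathbb P_0[B,\ \Gamma_u\le c^2L]\\&\le2T^{c-1}+\operatorname{avg}_u\mathbb P_0\big[\Lambda_u-\Gamma_u>(c-c^2)L\big]=O(1/L).\end{aligned}$$
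Thus $R_T\ge hT(1-\mathbb P_0[B])=(1-o(1))hT$ under $D_0$, uniformly over algorithms. Letting $c\uparrow1$ completes the proof of Theorem 3.2. ∎

## 6. Proof of Theorem 3.3

### 6.1. Upper bound

A safe algorithm has $\mathbb E[U_T]\le2$, so Theorem 3.1 gives the first term of the minimum. For the second, we analyze Algorithm 3. If $\beta\ge1$, it never undercovers and has regret $(1-\alpha)T\le3\epsilon T$. Assume from now on that $\beta<1$.

Let $E$ be the event that $|\hat p_n-S(w)|\le e_n$ whenever $\hat p_n$ is computed. A union bound gives $\mathbb P[\neg E]\le2T^{-2}$. On $E$, we always have $S(a)>\beta>S(b)$, and a pivot that is kept until the end has $|S(w)-\beta|\le3\epsilon$.

We first show that few pivots are needed.

**Lemma 6.1.** *The probability that $E$ holds and the bracket $(a,b)$ is updated at least $k$ times is at most $T^{-2}$.*

*Proof.* Given the bracket, the variable $\xi=\pi(a,w)/\pi(a,b)$ is uniform on $(0,1)$, since $\pi(a,\cdot)$ is continuous. We have
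$$\mu(a,w)\ge\xi\,\pi(a,b),\qquad\mu(w,b)\ge(1-\xi)\,\pi(a,b),\qquad\pi(a,b)\ge\mu(a,b)/m,$$
where the last inequality uses $|A|\le m$. Either update therefore multiplies $\mu(a,b)$ by at most $1-\min\{\xi,1-\xi\}/m$. This factor has mean $1-1/(4m)$.

Let $W$ be the $\mu$-mass of the bracket after $k$ updates, or $0$ if there are fewer. Then $\mathbb E[W]\le me^{-k/(4m)}\le T^{-3}$. On $E$, an update requires $|S(w)-\beta|>e_n\ge1/T$, so it leaves $\mu(a,b)\ge S(a)-S(b)\ge1/T$. Markov's inequality finishes the proof. ∎

*Proof of the upper bound.* Outside an event of probability $3T^{-2}$, the event $E$ holds and there are at most $k$ visits to each step. The exceptional event adds at most $1$ to each of $\mathbb E[U_T]$ and $R_T$.

On $E$, undercoverage occurs only while a pivot is being tested. Each test lasts at most $\lceil2L/\epsilon^2\rceil\le3L/\epsilon^2$ rounds. Hence
$$\mathbb E[U_T]\le3kL/\epsilon^2+1=V/2+1\le V.$$

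For the regret, use $|\Delta(\tau)|\le3\epsilon+|S(\tau)-\beta|$ and sum the second term over the phases of the algorithm.

- A visit to step 1 that starts with $S(a)>\beta>S(b)$ has expected length at most $1/\pi(a,b)$. Since $\pi(a,b)\ge S(a)-\beta$, it contributes at most $1$ in expectation.
- On $E$, a test that continues past play $n$ has $|S(w)-\beta|\le3e_n$ and $n\le2L/\epsilon^2$. Each test therefore contributes at most $1+6L/\epsilon$.
- The final pivot contributes at most $3\epsilon T$.

Since $6kL/\epsilon=\epsilon V\le\epsilon T$, we obtain
$$R_T\le6\epsilon T+k(2+6L/\epsilon)+1=O(\epsilon T)=O(TL/\sqrt V).\qquad∎$$

### 6.2. Lower bound

Let $N\ge1$ be an integer, and let $0<h<1-\alpha$ satisfy $4hN\le\alpha/2$. There are two labels at each of the levels $0,\dots,N+1$. The input $x$ is uniform on $(0,1)$ and independent of the list, and a label at level $j$ has score $j-x$.

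In the instance $\mathcal I_0$, each user accepts two labels and orders them by a fair coin:

- with probability $1-\alpha-h$, she accepts both labels at level $0$;
- for each $1\le j\le N$, with probability $4h$ she has *type $j$*, and accepts one uniformly chosen label at level $j$ and one at level $N+1$;
- with the remaining probability, which is at least $\alpha/2$, she accepts both labels at level $N+1$.

Every threshold $\tau\le N$ has slack at least $h$.

The instance $\mathcal I_j$ changes only the users of type $j$. Half of them now accept both labels at level $j$, and half accept both labels at level $N+1$. Under $\mathcal I_j$, every threshold $\tau\ge j$ has coverage at most $\alpha-h$.

**Lemma 6.2.** *The relative entropy of one round's observation under $\mathcal I_0$ with respect to $\mathcal I_j$ is zero if $\tau\le j-1$, and is always at most $8h^2/\sigma^2$.*

*Proof.* Condition on $x$. Suppose level $j$ is shown, as it must be if $\tau\le j-1$. In both instances, the changed users then contribute click probability $h$ to each label at levels $j$ and $N+1$. So the two laws agree. They also agree if level $N+1$ is hidden, since the set is then empty.

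In the remaining case, passing to $\mathcal I_j$ moves probability $2h$ from clicks at level $N+1$ to misses. Under $\mathcal I_j$, these outcomes have probabilities at least $\alpha/2$ and $1-\alpha$. Relative entropy is at most the $\chi^2$-divergence, which is at most
$$4h^2\Big(\frac2\alpha+\frac1{1-\alpha}\Big)\le\frac{8h^2}{\sigma^2}.\qquad∎$$

*Proof of the lower bound.* Let $c_0\le\sigma^2/8$ be a small positive constant, and set
$$h=c_0\min\{T^{-1/3},V^{-1/2}\},\qquad N=\Big\lfloor\frac\alpha{8h}\Big\rfloor\ge\frac\alpha{16h},\qquad n=\lceil8V\rceil\le\frac T2 .$$
Suppose that $R_T<hT/4$ under $\mathcal I_0$. By Markov's inequality, with probability at least $1/2$ there are at least $n$ rounds with $\tau_t>N$.

Choose $j$ such that, under $\mathcal I_0$, the expected number of rounds with $j-1<\tau_t<j$ is at most $T/N$. Stop the process after the $n$-th round with $\tau_t\ge j$, or after round $T$ if that comes first. By the chain rule and Lemma 6.2, the relative entropy between the two laws of the stopped history is at most
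$$\frac{8h^2}{\sigma^2}\Big(\frac TN+n\Big)\le\frac8{\sigma^2}\Big(\frac{16c_0^3}\alpha+9c_0^2\Big)\le\frac18$$
for small enough $c_0$.

By Pinsker's inequality, their total variation distance is at most $1/4$. So under $\mathcal I_j$, with probability at least $1/4$ there are $n$ rounds with $\tau_t\ge j$. All of these undercover, giving $\mathbb E[U_T]\ge2V$, a contradiction. Hence $R_T\ge hT/4$. ∎

## 7. Comparison with SPS

The natural baseline is to run SPS (Ge et al., 2025, Algorithm 1), treating the clicked label as the correct one. SPS starts at $\tau_1=-\infty$, never lowers its threshold, and pools all past observations. By its update rule, $\tau_t\le v<\tau_{t+1}$ is possible only if
$$\#\{s\le t:\text{round $s$ has a click with score above }v\}\ge\alpha t+\sqrt{tL}. \tag{7}$$
Pooling old clicks makes this rule almost linearly costly.

**Proposition 7.1.** *Let $N=\lceil\log_2T\rceil$ and $h=\sigma^2/(8N)$. On the instance $\mathcal I_0$ of Section 6.2, SPS has regret at least $\sigma^2(T-N)/(8N)$.*

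*Proof.* Let $t_j$ be the number of rounds with $\tau_t\le j$, so that $t_0\ge1$. For $1\le j\le N$, a click with score above $j$ has conditional probability at most $S(j)=\alpha+h$ on every round. On the first $t_{j-1}$ rounds, this probability is at most $\alpha-h$, because half of the type-$j$ users click at level $j$.

By Azuma–Hoeffding, with probability at least $1-N/T$, the count in (7) exceeds the sum of its conditional means by less than $\sqrt{tL}$ for all $t\le T$ and $v\in\{1,\dots,N\}$. Assume this event.

If $t_j<T$, then (7) with $t=t_j$ and $v=j$ gives
$$\alpha t_j<(\alpha+h)t_j-2h\,t_{j-1},$$
that is, $t_j>2t_{j-1}$. So $t_N<T$ would imply $t_N>2^N\ge T$, which is impossible. Every round therefore has $\tau_t\le N$ and costs at least $h$. It follows that $R_T\ge hT(1-N/T)$. ∎

## 8. Conclusion

When users can switch between right answers, the worst-case cost of safe calibration rises from $\tilde O(\sqrt T)$ to $(1+o(1))(6\alpha(1-\alpha)\nu T^2\log T)^{1/3}$. Restoring the faster rate requires tolerating undercoverage on nearly linearly many rounds.

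These are worst-case results, and we report no experiments. Easier instances exist. If $\mu(z,\tau^*]\le\kappa\Delta(z)$ for all $z\le\tau^*$, then replacing $\nu+10\epsilon$ by $10\kappa\epsilon$ in the proof of Lemma 4.2 shows that Algorithm 1 has regret $O(\sqrt{\kappa T\log T})$. The $o(1)$ term in our analysis of Algorithm 2 decays slowly, so that algorithm serves mainly to identify the constant. The logarithmic gap in Theorem 3.3 remains open.

## Impact Statement

This work is theoretical. Its guarantees assume i.i.d. users who click only on acceptable labels, and they should not be relied on where those assumptions fail.
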